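\documentclass[reqno]{amsart}
\usepackage{amsmath,mathtools,amssymb,amsthm,enumitem,geometry}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Haus}{\mathcal H^{d-1}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\overline n}
\newcommand{\bk}{\overline\kappa}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Screening by hidden boundaries]{Screening by hidden boundaries and the $\Gamma$-limit of the visible perimeter}
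\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the variational limit of the visible perimeter of Eto and Isobe, which integrates the length of the locally averaged normal over an oriented varifold.
For a fixed varifold, this functional tends to the perimeter as the averaging scale vanishes.
When the varifold varies with the scale, a hidden boundary can screen the visible one.
We identify the $\Gamma$-limit, both on oriented varifolds and on boundaries of sets, and show that it differs from the perimeter for every admissible kernel.
For the Wendland kernel in dimensions two and three, an interface of multiplicity $\theta$ has a surface tension of exact order $1/\theta$.
The lower bound follows from an interpolation inequality that holds for all oriented varifolds.
In dimensions four and higher, the same kernel admits point clouds with non-zero total normal and zero visible perimeter.
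As an application, we show that an implicit minimizing movement step converges to Otto's step with a wrong time step, and that moving the normalization inside the convolution removes the defect.
\end{abstract}
\maketitle

\section{Introduction}

In this paper, we study the visible perimeter as an energy to be minimized.
Eto \& Isobe (2026) introduced it for the one-phase Mullins--Sekerka flow, whose time discretization by Otto (1998) reads
\begin{equation}\label{eq:otto}
E^n\in\argmin_E\Big\{\Per(E)+\frac1{2h}W_2^2(\chi_E,\chi_{E^{n-1}})\Big\}.
\end{equation}
Here $E\subset\R^d$ with $d\ge2$, $h>0$ is the time step and $W_2$ is the Wasserstein distance.
Colliding parts of the interface leave a \emph{hidden boundary} (R\"oger, 2005), made of sheets that have area but whose normals cancel.
An oriented varifold $V$ records the area in its weight measure $\mu_V$ and the sum of the normals in its current $T_V$.
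With a mollifier $\psi_\sigma$, its \emph{visible perimeter} and its perimeter are
\[
P_\sigma(V)\coloneqq\int\frac{|\psi_\sigma*T_V|}{\psi_\sigma*\mu_V}\dd\mu_V,
\qquad
P(V)\coloneqq|T_V|(\R^d).
\]
Eto \& Isobe (2026, Lemma 4.3 and Theorem 4.1) prove that $P_\sigma(V)$ and its empirical version approximate $P(V)$ for a fixed piecewise regular $V$.
They then use the visible perimeter in place of $\Per$ in \eqref{eq:otto}.

A minimizer, however, depends on $\sigma$, and it may place its hidden boundary at a distance of order $\sigma$ from the visible one.
We therefore ask: \emph{can a hidden boundary hide the visible one, and how much of it does this take?}
A ball inside a thin annulus already shows an effect.
For the Wendland kernel in $\R^3$ and a suitable $a\simeq0.32$, the sets
\begin{equation}\label{eq:example}
E_\sigma\coloneqq B_{1-a\sigma}\cup(B_{1+a\sigma}\setminus B_1)
\end{equation}
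converge to $B_1$ with bounded perimeter and curvature, but their visible perimeter tends to about $0.71\Per(B_1)$ (Remark~\ref{rem:example}).

Other approximations of the perimeter do not behave in this way.
Fractional perimeters (Ambrosio et al., 2011) and graph cuts on random samples (Garc\'ia Trillos \& Slep\v cev, 2016) have the same limit pointwise and in the sense of $\Gamma$-convergence.
Quotients of mollified measures are used for varifolds by Buet et al.\ (2017), who prove convergence of curvatures along sequences that converge fast compared with the scale.
This excludes sequences such as \eqref{eq:example}.
The same normalized average defines the flocking model of Motsch \& Tadmor (2011), where it is known not to conserve momentum, and this lack of conservation is what makes screening possible.
It is bounded on $L^1$ uniformly in the underlying measure (Devroye \& Wagner, 1980; Karper et al., 2013).
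Shvydkoy (2024) uses positive definite kernels to estimate its spectral gap in terms of a lower bound on the local mass.
These results bound the average from above, whereas our question requires a bound from below that is uniform in the measure.
We know of no earlier bound of this kind, and of no earlier study of the $\Gamma$-limit of $P_\sigma$.

Our first contribution is such a bound.
If the Fourier transform of the kernel is comparable to a negative power of $1+|\xi|$, then
\begin{equation}\label{eq:main}
\|\psi_\sigma*T_V\|_{L^1(\R^d)}^2\le C\,\mu_V(\R^d)\,P_\sigma(V)
\end{equation}
for every oriented varifold $V$ and every $\sigma>0$ (Theorem~\ref{thm:inequality}).
If the kernel is not positive definite, no such bound holds, because some point cloud has $P_\sigma(V)=0$ and $T_V(\R^d)\ne0$ (Theorem~\ref{thm:invisible}).
The Wendland kernel chosen by Eto \& Isobe (2026) falls in the first case for $d\le3$ and in the second for $d\ge4$.

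Our second contribution is the $\Gamma$-limit of $P_\sigma$ on oriented varifolds, together with the exact class of varifolds on which it equals $P$ (Theorems~\ref{thm:varifold} and~\ref{thm:g}).
Consider a hypersurface whose two orientations have multiplicities $m_+$ and $m_-$.
For kernels as in \eqref{eq:main}, the pointwise limit equals the first of the integrals
\[
\int|m_+-m_-|\dd\Haus,
\qquad
\int\frac{(m_+-m_-)^2}{m_++m_-}\dd\Haus,
\]
while the $\Gamma$-limit is comparable to the second.
In particular, the exponents in \eqref{eq:main} are optimal.

Our third contribution concerns boundaries of sets (Theorems~\ref{thm:sets} and~\ref{thm:f}).
If the sets converge to $E$ and their boundaries accumulate on $\partial^*E$ with multiplicity $\theta$, the limit energy is $\int_{\partial^*E}f(\theta)\dd\Haus$.
The function $f$ is convex, $f(1)=1$, and $f(\theta)<1$ for all $\theta>1$.
For kernels as in \eqref{eq:main},
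\[
c/\theta\le f(\theta)\le C/\theta .
\]
The hidden boundary thus acts as a surfactant, and the limit has the form found by Fonseca et al.\ (2007) for a phase-field model of foams.
If $\Per$ is replaced by $(1-\eps)P_\sigma+\eps\Per$ in \eqref{eq:otto}, almost minimizers develop a multiplicity of order $\eps^{-1/2}$.
As $\sigma\to0$, they perform Otto's step with a time step of order $\sqrt\eps\,h$ (Corollary~\ref{cor:step}).
We also give a variant of $P_\sigma$, of the same computational cost, which $\Gamma$-converges to $P$ (Proposition~\ref{prop:adjoint}).

The scheme of Eto \& Isobe (2026, Section 5.5) freezes the visibility during each step, so that the minimization cannot lower it by turning the normals.
It also ties the weights to the positions.
Our results concern the fully implicit energy and do not decide whether that scheme converges.
We also leave open the lower bounds for positive definite kernels outside the class above, and the positivity of $f$ for kernels that are not positive definite.

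Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:lower} proves \eqref{eq:main} and constructs the invisible clouds.
Sections~\ref{sec:varifolds} and~\ref{sec:sets} compute the two $\Gamma$-limits, and Section~\ref{sec:step} treats minimizing movements.
Appendix~\ref{app} proves the basic properties of the local average.

\medskip\noindent\emph{Notation.}
We write $B_r(x)$ for open balls, $B_r\coloneqq B_r(0)$, $Q_r\coloneqq(-r/2,r/2)^d$ and $\langle\xi\rangle\coloneqq(1+|\xi|^2)^{1/2}$.
The standard basis is $e_1,\dots,e_d$, and $H^s$ is the $L^2$-based Sobolev space on $\R^d$.
Convergence of measures is narrow, that is, tested on bounded continuous functions, unless it is called vague.
Sets converge in $L^1$.
The constants $c,C>0$ depend only on $\psi$ and $d$.

\section{Oriented varifolds and the visible perimeter functional}\label{sec:setting}

The following assumption holds throughout.
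Up to a rescaling, it is Assumption 3.1 of Eto \& Isobe (2026).

\begin{assumption}[Kernel]\label{ass:kernel}
The function $\psi\in C^1_c(\R^d;[0,\infty))$ is radial, $\psi(0)>0$ and $\int\psi\dd x=1$.
The smallest closed ball centred at $0$ that contains $\supp\psi$ is $\overline{B_1}$.
We set $\psi_\sigma\coloneqq\sigma^{-d}\psi(\cdot/\sigma)$.
\end{assumption}

\begin{definition}[Types of kernels]
The kernel is \emph{positive definite} if the matrix $K_X\coloneqq(\psi(x-y))_{x,y\in X}$ is positive semidefinite for every finite $X\subset\R^d$.
It is of \emph{Sobolev type} if there is $s>d/2$ such that
\begin{equation}\label{eq:sobolev}
c\langle\xi\rangle^{-2s}\le\widehat\psi(\xi)\le C\langle\xi\rangle^{-2s}
\qquad\text{for every }\xi\in\R^d.
\end{equation}
\end{definition}

\begin{remark}[The Wendland kernel]\label{rem:wendland}
Let $\psi(x)=c_d(1-|x|)_+^4(4|x|+1)$.
For $d=2,3$, it satisfies \eqref{eq:sobolev} with $2s=d+3$ (Wendland, 2005, Theorem 10.35).
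By results of Gneiting and Zastavnyi, $(1-|x|)_+^{\nu+1}(1+(\nu+1)|x|)$ is positive definite on $\R^d$ if and only if $\nu\ge(d+3)/2$ (see Bevilacqua et al., 2019, equation (2) and Table 1).
Hence $\psi$ is not positive definite for $d\ge4$.
\end{remark}

\begin{definition}[Oriented varifold]
An oriented varifold is a finite non-negative Borel measure $V$ on $\R^d\times S^{d-1}$.
We disintegrate it as $V(\mathrm dx,\mathrm dn)=\kappa_x(\mathrm dn)\mu_V(\mathrm dx)$ with probability measures $\kappa_x$, and we set
\[
\bn(x)\coloneqq\int n\dd\kappa_x(n),\qquad T_V\coloneqq\bn\mu_V,\qquad P(V)\coloneqq\int|\bn|\dd\mu_V .
\]
The \emph{angular marginal} of $V$ is $V(\R^d\times\cdot)$.
A \emph{point cloud} is an oriented varifold with finite support.
\end{definition}

\begin{definition}[Visibility and visible measure]
The local average with respect to a Radon measure $\mu$ is
\[
A_\sigma u\coloneqq\frac{\psi_\sigma*(u\mu)}{\psi_\sigma*\mu}.
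\]
It is defined on the open set $\{\psi_\sigma*\mu>0\}$, which contains $\supp\mu$.
With $\mu=\mu_V$, the visibility, the visible measure and the visible perimeter of $V$ are
\[
q_\sigma[V]\coloneqq|A_\sigma\bn|\le1,\qquad
\lambda_\sigma[V]\coloneqq q_\sigma[V]\mu_V,\qquad
P_\sigma(V)\coloneqq\lambda_\sigma[V](\R^d).
\]
\end{definition}

A set $E$ of finite perimeter, with reduced boundary $\partial^*E$ and outer normal $n_E$, defines the varifold with weight $\mu_E\coloneqq\Haus\llcorner\partial^*E$ and $\kappa_x=\delta_{n_E(x)}$.
We then write $q_\sigma[E]$, $\lambda_\sigma[E]$ and $P_\sigma(E)$.

The value $q_\sigma[V](x)$ depends only on the part of $V$ over $B_\sigma(x)$.
In particular, $\lambda_\sigma[E]$ makes sense for sets of locally finite perimeter.
The functional $P_\sigma$ is positively one-homogeneous and translation invariant, and
\begin{equation}\label{eq:scaling}
P_\sigma(U^\sigma)=P_1(U),\qquad\text{where $U^\sigma$ is the image of $U$ under $(x,n)\mapsto(\sigma x,n)$.}
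\end{equation}

\begin{lemma}[Properties of the local average]\label{lem:average}
There is $\Lambda=\Lambda(\psi,d)$ such that the following holds.
\begin{enumerate}
\item $\|A_\sigma u\|_{L^1(\mu)}\le\Lambda\|u\|_{L^1(\mu)}$ for all $\mu$, $\sigma$ and $u$.
\item $P_\sigma(V)\to P(V)$ as $\sigma\to0$, for every oriented varifold $V$.
\item For fixed $\sigma$, the functional $P_\sigma$ is continuous.
\end{enumerate}
\end{lemma}

The lemma follows from standard arguments, which we recall in Appendix~\ref{app}.

\section{Lower bounds for the visible perimeter}\label{sec:lower}

The two theorems of this section show that the Fourier transform of the kernel governs complete screening.

\begin{theorem}[Interpolation inequality]\label{thm:inequality}
If $\psi$ is of Sobolev type, then \eqref{eq:main} holds for every oriented varifold $V$ and every $\sigma>0$.
\end{theorem}

\begin{theorem}[Invisible point clouds]\label{thm:invisible}
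Suppose that $\psi$ is not positive definite, and let $e\in S^{d-1}$.
Then there is a point cloud $U$ with normals in $\{e,-e\}$ such that $P_1(U)=0$ and $T_U(\R^d)\cdot e>0$.
\end{theorem}

There are two obstacles to Theorem~\ref{thm:inequality}.
The functional $P_1$ sees $\psi*T_V$ only on the support of $\mu_V$, and it divides by $\psi*\mu_V$, which may vary by arbitrarily large factors.
The next lemma deals with both.
It bounds $\psi*T$ at any point by its values on the support of $T$, with exponentially small influence from far away.
The proof conjugates the convolution by an exponential weight, an idea due to Combes \& Thomas (1973).
A related decay is known for Lagrange functions of kernel interpolation on quasi-uniform sets (Hangelbroek et al., 2010), whereas the support is arbitrary here.

\begin{lemma}[Localized coercivity]\label{lem:coercive}
Let $\psi$ be of Sobolev type.
There is $\eta\in(0,1]$ such that, with $p(x)\coloneqq2\sum_{j=1}^d\cosh(\eta x_j)$, every finite $\R^d$-valued measure $T$ satisfies
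\[
|(\psi*T)(0)|^2\le C\int p^{-2}\,(\psi*T)\cdot\mathrm dT .
\]
\end{lemma}

\begin{proof}
Let $\eta\in(0,1]$.
The constants in this proof do not depend on $\eta$.
Let $e$ range over $\{\pm e_1,\dots,\pm e_d\}$, and set $a_e(x)\coloneqq\exp(\eta e\cdot x)/p(x)$.
These functions are positive, and
\[
\sum_ea_e=1,\qquad
\frac{p(y)}{p(x)}=\sum_ea_e(x)\exp(-\eta e\cdot(x-y)),\qquad
\nabla a_e=\eta a_e\Big(e-\sum_{e'}a_{e'}e'\Big).
\]
By the last identity and induction, each derivative of $a_e$ is bounded uniformly in $\eta$.
Hence $\|a_eu\|_{H^s}\le C\|u\|_{H^s}$.

The finite measure $S\coloneqq p^{-1}T$ belongs to $H^{-s}$, because $s>d/2$.
The first two identities give
\begin{equation}\label{eq:conjugation}
p^{-1}(\psi*T)=\psi*S+\sum_ea_e\,(k_e*S),
\qquad k_e(z)\coloneqq\big(\exp(-\eta e\cdot z)-1\big)\psi(z).
\end{equation}
Fix $\zeta\in C_c^\infty(\R^d)$ with $\zeta=1$ on $B_1$.
Then $k_e=\eta\zeta_e\psi$, where the functions $\zeta_e(z)\coloneqq\eta^{-1}(\exp(-\eta e\cdot z)-1)\zeta(z)$ are bounded in the Schwartz class uniformly in $\eta$.
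The upper bound in \eqref{eq:sobolev} and the inequality $\langle\xi-\xi'\rangle^{-2s}\le C\langle\xi\rangle^{-2s}\langle\xi'\rangle^{2s}$ yield
\[
|\widehat{k_e}(\xi)|\le C\eta\int|\widehat{\zeta_e}(\xi')|\,\langle\xi-\xi'\rangle^{-2s}\dd\xi'\le C\eta\langle\xi\rangle^{-2s}.
\]
Thus $\|a_e(k_e*S)\|_{H^s}\le C\eta\|S\|_{H^{-s}}$.
By the lower bound in \eqref{eq:sobolev},
\[
\int(\psi*S)\cdot\mathrm dS=(2\pi)^{-d}\int\widehat\psi\,|\widehat S|^2\dd\xi\ge c\|S\|_{H^{-s}}^2 .
\]
Integrating \eqref{eq:conjugation} against $S$, we obtain
\[
\int p^{-2}(\psi*T)\cdot\mathrm dT\ge(c-C\eta)\|S\|_{H^{-s}}^2,
\]
and we fix $\eta$ with $C\eta\le c/2$.
Finally, $\psi\in H^s$ by \eqref{eq:sobolev}, so that $p\psi=(p\zeta)\psi\in H^s$ and
$|(\psi*T)(0)|=|\int p\psi\dd S|\le C\|S\|_{H^{-s}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inequality}]
The rescaling in \eqref{eq:scaling} preserves the three quantities in \eqref{eq:main}, so we take $\sigma=1$.
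Write $\mu\coloneqq\mu_V$, $T\coloneqq T_V$, $\lambda\coloneqq\lambda_1[V]$ and $\omega\coloneqq1/p$.
The function $\omega$ is even and integrable, and $\omega(x)\le3\omega(y)$ for $|x-y|\le1$.
Hence $\omega(x)(\psi*\mu)(x)\le C\int\omega\dd\mu$ for every $x$.
Since $|T|\le\mu$, Lemma~\ref{lem:coercive} gives
\[
|(\psi*T)(0)|^2\le C\int\omega^2|\psi*T|\dd\mu=C\int\omega^2(\psi*\mu)\dd\lambda\le C\int\omega\dd\mu\int\omega\dd\lambda .
\]
Applying this to the translates of $V$, we find $|\psi*T|^2\le C(\omega*\mu)(\omega*\lambda)$ on $\R^d$.
By the Cauchy--Schwarz inequality, $\|\psi*T\|_{L^1}^2\le C\|\omega\|_{L^1}^2\,\mu(\R^d)\lambda(\R^d)$.
\end{proof}

For Theorem~\ref{thm:invisible}, we need a null vector of some $K_X$ whose entries have a non-zero sum.
We first find a vector that is annihilated by all rows but one.
We then complete it to a null vector in two ways, with different sums.

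\begin{proof}[Proof of Theorem~\ref{thm:invisible}]
Multiplying $\psi$ by a constant does not change $P_1$, so we assume $\psi(0)=1$.
We write $\psi(\rho)$ for the value of $\psi$ at distance $\rho$ from the origin.

\smallskip\noindent\emph{A small defect at one point.}
Let $K_X$ have a negative eigenvalue.
Since $K_{rX}$ is the identity for large $r$, there is a largest $r$ for which the least eigenvalue of $K_{rX}$ is non-positive, and this eigenvalue is then zero.
After a dilation of $X$, the matrix $K_X$ has a null vector $a\ne0$, and $K_{rX}$ is strictly positive definite for all $r>1$.
Both properties persist if we discard the points at which $a$ vanishes.
Label the remaining points $x_1,\dots,x_N$ so that $x_1\cdot e_1\ge x_i\cdot e_1$ for all $i$, and let $\ell>0$ be their least mutual distance.

For $r>1$, the Cauchy--Schwarz inequality gives $a_1^2\le(a^\top K_{rX}a)(K_{rX}^{-1})_{11}$.
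Therefore $\eta\coloneqq1/(K_{rX}^{-1})_{11}$ is positive and tends to $0$ as $r\downarrow1$.
Let $b$ be $\eta$ times the first column of $K_{rX}^{-1}$, and set $\nu\coloneqq\sum_ib_i\delta_{rx_i}$.
Then
\begin{equation}\label{eq:defect}
b_1=1,\qquad(\psi*\nu)(rx_1)=\eta,\qquad(\psi*\nu)(rx_i)=0\quad\text{for }i\ne1 .
\end{equation}

\smallskip\noindent\emph{Two ways to cancel the defect.}
Choose $\rho_1\in(0,1)$ with $\psi(\rho_1)=1/2$.
By Assumption~\ref{ass:kernel}, there is $\rho_*\in(0,1)$ with
\[
\psi(\rho_*)>0,\qquad\rho_*^2+\ell^2\ge1,\qquad\rho_*+\rho_1\ge1 .
\]
Fix $r>1$ with $\sqrt\eta\le\psi(\rho_*)$.
For $\gamma\in\{0,1/2\}$, set $k\coloneqq\sqrt{\eta(1-\gamma^2)}$ and choose $\rho\in[\rho_*,1)$ with $\psi(\rho)=k$.
Let $\rho'\coloneqq1$ if $\gamma=0$ and $\rho'\coloneqq\rho_1$ if $\gamma=1/2$, so that $\psi(\rho')=\gamma$.
Define
\[
y\coloneqq rx_1+\rho e_1,\qquad y'\coloneqq y+\rho'e_1,\qquad
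\nu_\gamma\coloneqq\nu-\frac{k}{1-\gamma^2}\,(\delta_y-\gamma\delta_{y'}).
\]
By the choice of $x_1$, we have $|y-rx_i|^2\ge\rho^2+\ell^2\ge1$ for $i\ne1$, and $|y'-rx_i|\ge\rho+\rho'\ge1$ for all $i$.
With \eqref{eq:defect}, it follows that $\psi*\nu_\gamma$ vanishes at $rx_i$ for $i\neq1$.
Its values at $rx_1$, $y$ and $y'$ are
\[
\eta-\frac{k^2}{1-\gamma^2}=0,\qquad k-\frac{k(1-\gamma^2)}{1-\gamma^2}=0,\qquad-\frac{k(\gamma-\gamma)}{1-\gamma^2}=0 .
\]
The total mass $\nu_\gamma(\R^d)=\nu(\R^d)-\sqrt{\eta(1-\gamma)/(1+\gamma)}$ is different for the two values of $\gamma$.
One of the four measures $\pm\nu_\gamma$, say $\widetilde\nu$, therefore has positive total mass.
We take $U\coloneqq\widetilde\nu^+\otimes\delta_e+\widetilde\nu^-\otimes\delta_{-e}$.
\end{proof}

\section{$\Gamma$-convergence on oriented varifolds}\label{sec:varifolds}

The density of the limit is the least visible perimeter that can be reached by arranging a given collection of normals in space.

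\begin{definition}[Screened density]
For a finite non-negative measure $\kappa$ on $S^{d-1}$, we set $\bk\coloneqq\int n\dd\kappa$ and
\[
g(\kappa)\coloneqq\inf\{P_1(U)\mid U\text{ has angular marginal }\kappa\}.
\]
For $t\in[0,1]$ and a unit vector $e$, let $\beta_t\coloneqq\frac{1+t}2\delta_e+\frac{1-t}2\delta_{-e}$.
The number $g(\beta_t)$ does not depend on $e$.
\end{definition}

\begin{theorem}[$\Gamma$-limit on oriented varifolds]\label{thm:varifold}
Let $\sigma_k\to0$ and $\mathcal G(V)\coloneqq\int g(\kappa_x)\dd\mu_V(x)$.
If $V_k\to V$, then $\liminf_kP_{\sigma_k}(V_k)\ge\mathcal G(V)$.
For every $V$, there are point clouds $V_k\to V$ with $P_{\sigma_k}(V_k)\to\mathcal G(V)$.
\end{theorem}

\begin{theorem}[Size of the screened density]\label{thm:g}
Let $\kappa$ be a probability measure on $S^{d-1}$.
\begin{enumerate}
\item We have $g(\kappa)\le|\bk|$, with equality if and only if $n\mapsto n\cdot\bk$ is constant $\kappa$-almost everywhere.
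In particular, $g(\beta_t)<t$ for $0<t<1$.
\item We have $g(\beta_t)\le Ct^2$.
\item If $\psi$ is of Sobolev type, then $g(\kappa)\ge c|\bk|^2$.
\item If $\psi$ is not positive definite, there is $t_0>0$ such that $g(\beta_t)=0$ for $t\le t_0$.
\end{enumerate}
\end{theorem}

For a hypersurface with multiplicities $m_\pm$, we have $\kappa_x=\beta_t$ with $t=|m_+-m_-|/(m_++m_-)$.
Parts (ii) and (iii) then give the comparison stated in the introduction.
By (i), $\mathcal G(V)=P(V)$ holds exactly when, almost everywhere, $m_+m_-=0$ or $m_+=m_-$.
In other words, perimeter is lost precisely where a hidden boundary lies on top of a visible one.

Both proofs use the following lemma.

\begin{lemma}[Continuity of the screened density]\label{lem:g}
The infimum defining $g$ may be restricted to compactly supported $U$.
The function $g$ is positively one-homogeneous, convex and continuous.
\end{lemma}

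\begin{proof}
Projecting the positions onto $\overline{B_R}$ preserves the angular marginal, and the projected varifolds converge to $U$ as $R\to\infty$.
The first claim thus follows from Lemma~\ref{lem:average}(iii).
Homogeneity is inherited from $P_1$.
Placing two compactly supported competitors far apart shows that $g$ is subadditive, and hence convex.

Let $\pi$ be a coupling of two probability measures $\kappa$ and $\kappa'$, and let $U$ have angular marginal $\kappa$.
Glue $U$ and $\pi$ along $\kappa$ to a measure in the variables $(x,n,n')$, and let $U'$ be its marginal in $(x,n')$.
Then $U'$ has angular marginal $\kappa'$ and the same weight $\mu$ as $U$, and $\|\bn-\bn'\|_{L^1(\mu)}\le\int|n-n'|\dd\pi$.
By Lemma~\ref{lem:average}(i), $g(\kappa')\le P_1(U)+\Lambda\int|n-n'|\dd\pi$.
Hence $g$ is $\Lambda$-Lipschitz on probability measures for the $1$-Wasserstein distance.
Continuity on finite measures follows from homogeneity and $0\le g(\kappa)\le\kappa(S^{d-1})$.
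\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:varifold}]
Let $\mathcal Q_j$ be nested partitions of $\R^d$ into dyadic cubes of side $2^{-j}$, translated so that $\mu_V(\partial Q)=0$ for every cube.
Set $\kappa_Q\coloneqq V(Q\times\cdot)$, and let $Q_j(x)\in\mathcal Q_j$ contain $x$.
The martingale convergence theorem, applied to a countable dense family in $C(S^{d-1})$, gives $\kappa_{Q_j(x)}/\mu_V(Q_j(x))\to\kappa_x$ for $\mu_V$-almost every $x$.
By Lemma~\ref{lem:g} and dominated convergence,
\begin{equation}\label{eq:martingale}
\lim_{j\to\infty}\sum_{Q\in\mathcal Q_j}g(\kappa_Q)=\mathcal G(V).
\end{equation}

\smallskip\noindent\emph{The lower bound.}
Fix $Q\in\mathcal Q_j$, and let $V_k^Q$ be the restriction of $V_k$ to $Q\times S^{d-1}$.
The visibilities of $V_k$ and $V_k^Q$ agree on $Q$ outside the $\sigma_k$-neighbourhood of $\partial Q$.
Since $\mu_V(\partial Q)=0$, the $\mu_{V_k}$-measure of this neighbourhood tends to $0$, and $V_k(Q\times\cdot)\to\kappa_Q$.
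Using \eqref{eq:scaling}, we get
\[
\lambda_{\sigma_k}[V_k](Q)\ge P_{\sigma_k}(V_k^Q)-o(1)\ge g\big(V_k(Q\times\cdot)\big)-o(1)\longrightarrow g(\kappa_Q).
\]
We sum over $Q$ by Fatou's lemma and apply \eqref{eq:martingale}.

\smallskip\noindent\emph{The upper bound.}
Fix $j$.
For the finitely many $Q\in\mathcal Q_j$ that meet $B_j$, choose compactly supported $U_Q$ with angular marginal $\kappa_Q$ such that $\sum_QP_1(U_Q)\le\sum_Qg(\kappa_Q)+1/j$.
Let $V_{j,k}$ be the sum of the varifolds $U_Q^{\sigma_k}$, each translated by the centre $x_Q$ of $Q$.
For large $k$, the summands are farther than $\sigma_k$ from each other, so that $P_{\sigma_k}(V_{j,k})=\sum_QP_1(U_Q)$.
As $k\to\infty$, $V_{j,k}$ converges to $\sum_Q\delta_{x_Q}\otimes\kappa_Q$, which in turn converges to $V$ as $j\to\infty$.
Narrow convergence is metrizable, so a diagonal argument and \eqref{eq:martingale} give a recovery sequence.
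By Lemma~\ref{lem:average}(iii), its terms can be replaced by nearby point clouds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Fix $z\in\R^d$ with $\psi(z)=\psi(0)/2$.

(i) The competitor $\delta_0\otimes\kappa$ gives $g(\kappa)\le|\bk|$.
Set $\phi(n)\coloneqq n\cdot\bk-|\bk|^2$, so that $\int\phi\dd\kappa=0$.
If $\phi=0$ almost everywhere, then every competitor satisfies $(A_1\bn)\cdot\bk=|\bk|^2$, and hence $g(\kappa)\ge|\bk|$.
Otherwise $\bk\ne0$, and $w\coloneqq\int n\phi\dd\kappa$ satisfies $w\cdot\bk=\int\phi^2\dd\kappa>0$.
For small $\eta>0$, the varifold
\[
U\coloneqq\delta_0\otimes(1+\eta\phi)\kappa+\delta_z\otimes(2-\eta\phi)\kappa
\]
has angular marginal $3\kappa$, weight $\delta_0+2\delta_z$ and current $(\bk+\eta w)\delta_0+(2\bk-\eta w)\delta_z$.
Therefore
\[
3g(\kappa)\le P_1(U)=\Big|\bk+\frac\eta4w\Big|+2\Big|\bk-\frac\eta5w\Big|
=3|\bk|-\frac{3\eta}{20}\,\frac{w\cdot\bk}{|\bk|}+O(\eta^2)<3|\bk| .
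\]

(ii) For $t\ge1/3$, the claim follows from (i).
For $0<t<1/3$, set $N\coloneqq1/t-2$ and
\[
U\coloneqq(\delta_z+\delta_{-z})\otimes\delta_e+\delta_0\otimes\Big(\frac{N-1}2\delta_e+\frac{N+1}2\delta_{-e}\Big).
\]
The angular marginal is $\beta_t/t$, and the current is $(\delta_z+\delta_{-z}-\delta_0)e$.
The mollified current vanishes at $0$ by the choice of $z$.
At $\pm z$, its length is at most $2\|\psi\|_\infty$, while the mollified weight is at least $\psi(0)(1+N/2)=\psi(0)/(2t)$.
Thus $g(\beta_t)/t\le P_1(U)\le Ct$.

(iii) Every competitor $U$ has mass $1$ and satisfies $\int\psi*T_U\dd x=\bk$.
We apply Theorem~\ref{thm:inequality}.

(iv) The angular marginal of the cloud in Theorem~\ref{thm:invisible} is a positive multiple of $\beta_{t_0}$ for some $t_0>0$.
Hence $g(\beta_{t_0})=0=g(\beta_0)$, and we conclude by convexity.
\end{proof}

\section{$\Gamma$-convergence on boundaries of sets}\label{sec:sets}

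The normals of a boundary cannot be rearranged freely, and the limit is now given by a cell problem for the transition between the two phases.
Let $\HH\coloneqq\{x_d<0\}$.

\begin{definition}[Screened surface tension]\label{def:f}
A \emph{cell} is a pair $(R,F)$, where $R>2$ and $F$ is a set of locally finite perimeter that coincides with $\HH$ outside $Q_{R-2}$.
Its multiplicity and its visible area are
\[
m\coloneqq R^{1-d}\mu_F(Q_R),\qquad v\coloneqq R^{1-d}\lambda_1[F](Q_R).
\]
For $\theta\ge1$, we define $f(\theta)$ as the infimum of $\sum_i\alpha_iv_i$ over finite families of cells and weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and $\sum_i\alpha_im_i\le\theta$.
\end{definition}

Let $E$ have finite measure and finite perimeter, and let $\mu\ge\mu_E$ be a finite measure.
We decompose $\mu=\theta\mu_E+\nu$ with $\nu\perp\mu_E$, so that $\theta\ge1$, and we set
\[
\mathcal F(E,\mu)\coloneqq\int f(\theta)\dd\mu_E .
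\]

\begin{theorem}[$\Gamma$-limit on boundaries]\label{thm:sets}
Let $\sigma_k\to0$, and let $(E,\mu)$ be as above.
\begin{enumerate}
\item If $E_k\to E$ and $\mu_{E_k}\to\mu$ vaguely, then $\liminf_kP_{\sigma_k}(E_k)\ge\mathcal F(E,\mu)$.
\item There are sets $E_k\to E$ with $\mu_{E_k}\to\mu$ and $P_{\sigma_k}(E_k)\to\mathcal F(E,\mu)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Size of the screened surface tension]\label{thm:f}
We have $f(1)=1$.
For every $\theta>1$, we have $f(\theta)<1$ and $f(\theta)\le C/\theta$.
If $\psi$ is of Sobolev type, then also $f(\theta)\ge c/\theta$.
\end{theorem}

We prepare the proofs with two lemmas.
The first shows that a small hidden boundary screens little.
The second places a large hidden boundary on the plane where the mollified current vanishes.
There it costs nothing, and it increases the denominator of the visibility on the other sheets.

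\begin{lemma}[Regularity of the surface tension]\label{lem:f}
The function $f$ is convex, non-increasing and $\Lambda$-Lipschitz on $[1,\infty)$, and $f(1)=1$.
Every cell satisfies $m\ge1$ and $v\ge f(m)$.
\end{lemma}

\begin{proof}
Convexity and monotonicity follow from the definition, and $F=\HH$ gives $f\le1$.
For a cell, $\chi_F-\chi_\HH$ has compact support in $Q_R$, so that $\int_{Q_R}n_F\cdot e_d\dd\mu_F=R^{d-1}$.
The function $u\coloneqq1-n_F\cdot e_d\ge0$ vanishes outside $Q_R$, and hence $\int u\dd\mu_F=(m-1)R^{d-1}$.
In particular, $m\ge1$, and $v\ge f(m)$ by definition.
Since $q_1[F]\ge1-A_1u$, Lemma~\ref{lem:average}(i) gives $v\ge1-\Lambda(m-1)$.
Therefore $f(\theta)\ge1-\Lambda(\theta-1)$.
This gives $f(1)=1$ and, by convexity and monotonicity, the Lipschitz bound.
\end{proof}

\begin{lemma}[Folding the middle sheet]\label{lem:fold}
Let $\Psi(t)\coloneqq\int_{\R^{d-1}}\psi(x',t)\dd x'$.
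Choose $a\in(0,1)$ with $\Psi(a)=\Psi(0)/2$, and set $b\coloneqq\Psi(2a)/\Psi(0)$.
Then
\[
f(L)\le\frac{2+4b}{L+2b}\qquad\text{for every odd }L\ge3 .
\]
\end{lemma}

\begin{proof}
The number $a$ exists because $\Psi$ is continuous and $\Psi(0)>0=\Psi(1)$.
For $t_1<\dots<t_L$, let $J\coloneqq(-\infty,t_1)\cup(t_2,t_3)\cup\dots\cup(t_{L-1},t_L)$.
Consider the cell that coincides with $\R^{d-1}\times J$ in $Q_{R-2}$.
For large $R$, its boundary in $Q_R\setminus Q_{R-4}$ has measure $O(R^{d-2})$, and its visibility in $Q_{R-4}$ is that of $\R^{d-1}\times J$.
Letting $R\to\infty$ and using Lemma~\ref{lem:f}, we obtain
\begin{equation}\label{eq:laminate}
f(L)\le\sum_{i=1}^L\frac{\big|\sum_{j}(-1)^j\Psi(t_i-t_j)\big|}{\sum_{j}\Psi(t_i-t_j)} .
\end{equation}
Take $t_1=-a$ and $t_L=a$, and let $t_2,\dots,t_{L-1}$ tend to $0$.
For $1<i<L$, the numerator tends to $|\Psi(0)-2\Psi(a)|=0$.
Each of the two remaining terms tends to
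\[
\frac{\Psi(0)+\Psi(2a)-\Psi(a)}{\Psi(0)+\Psi(2a)+(L-2)\Psi(a)}=\frac{1+2b}{L+2b}.\qedhere
\]
\end{proof}

\begin{remark}[A ball inside a thin annulus]\label{rem:example}
For $|x|=1+\sigma t$, we have $\sigma\int_{\partial B_{1+\sigma t'}}\psi_\sigma(x-y)\dd\Haus(y)\to\Psi(t-t')$ as $\sigma\to0$.
The computation above with $L=3$ therefore applies to the sets \eqref{eq:example} and gives $P_\sigma(E_\sigma)\to\frac{2+4b}{3+2b}\Per(B_1)$.
For the Wendland kernel in $\R^3$, $\Psi(t)/\Psi(0)=(1-t)^5(8t^2+5t+1)$ on $[0,1]$.
Then $a\simeq0.319$, $b\simeq0.047$, and the factor is about $0.71$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(i)]
We use the blow-up method of Fonseca \& M\"uller (1992).
Pass to a subsequence that realizes the lower limit and along which $\lambda_{\sigma_k}[E_k]$ converges vaguely to a measure $\lambda\le\mu$.
It suffices to show that $\ell\coloneqq\mathrm d\lambda/\mathrm d\mu_E$ satisfies $\ell\ge f(\theta)$ almost everywhere with respect to $\mu_E$.
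Take a point of $\partial^*E$ as the origin, with $n_E=e_d$ there.
For $\mu_E$-almost every such point, De Giorgi's blow-up theorem and the differentiation theorem for measures give, as $r\to0$,
\begin{equation}\label{eq:blowup}
r^{1-d}\mu(Q_r)\to\theta(0),\qquad r^{1-d}\lambda(Q_r)\to\ell(0),\qquad|(E\triangle\HH)\cap Q_r|=o(r^d).
\end{equation}

Let $G_k\coloneqq(E_k\cap Q_r)\cup(\HH\setminus Q_r)$.
For almost every $r$, we have $\mu(\partial Q_r)=0$ and, for all $k$, the gluing formula
\[
\mu_{G_k}(\partial Q_r)=b_k(r)\coloneqq\Haus\big((E_k\triangle\HH)\cap\partial Q_r\big)
\]
holds (Maggi, 2012, Theorem 16.16).
Set $b(r)\coloneqq\liminf_kb_k(r)$.
The coarea formula and Fatou's lemma give $\int_{\rho/2}^\rho b(r)\dd r\le2|(E\triangle\HH)\cap Q_\rho|=o(\rho^d)$.
There is thus a sequence of such radii $r\to0$ with $b(r)=o(r^{d-1})$.

Fix one of these radii and a subsequence with $b_k(r)\to b(r)$.
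The pair $(r/\sigma_k+2,\sigma_k^{-1}G_k)$ is a cell, with
\[
m_k=\frac{\mu_{G_k}(Q_{r+2\sigma_k})}{(r+2\sigma_k)^{d-1}},\qquad
v_k=\frac{\lambda_{\sigma_k}[G_k](Q_{r+2\sigma_k})}{(r+2\sigma_k)^{d-1}} .
\]
The visibilities of $G_k$ and $E_k$ agree in $Q_{r-2\sigma_k}$.
Moreover, $\mu_{E_k}(Q_r\setminus Q_{r-2\sigma_k})\to0$, because $\mu(\partial Q_r)=0$, and $\mu_\HH(Q_{r+2\sigma_k}\setminus Q_r)\to0$.
Hence
\[
m_k\to r^{1-d}\big(\mu(Q_r)+b(r)\big),\qquad\limsup_kv_k\le r^{1-d}\big(\lambda(Q_r)+b(r)\big).
\]
Since $v_k\ge f(m_k)$ and $f$ is continuous, we obtain
\[
r^{1-d}\big(\lambda(Q_r)+b(r)\big)\ge f\big(r^{1-d}(\mu(Q_r)+b(r))\big).
\]
Letting $r\to0$ and using \eqref{eq:blowup} gives $\ell(0)\ge f(\theta(0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(ii)]
Let $\mathcal F''(E,\mu)$ be the infimum of $\limsup_kP_{\sigma_k}(E_k)$ over all sequences with $(E_k,\mu_{E_k})\to(E,\mu)$.
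By a diagonal argument, $\mathcal F''$ is lower semicontinuous, and the infimum is attained when it is finite.
In view of (i), it suffices to prove $\mathcal F''\le\mathcal F$.

\smallskip\noindent\emph{Tiling a polyhedron.}
Let $E$ be a bounded polyhedron.
Let $S_1,\dots,S_I$ be disjoint, relatively open polyhedral pieces of its faces that cover $\partial E$ up to a null set.
Let $(R_i,F_i)$ be cells, and let $\nu=\sum_jc_j\delta_{y_j}$ be a finite sum with $c_j>0$ and distinct $y_j\notin\partial E$.
We claim that
\begin{equation}\label{eq:tiling}
\mathcal F''\Big(E,\ \sum_im_i\Haus\llcorner S_i+\nu\Big)\le\sum_iv_i\Haus(S_i).
\end{equation}

Write $\sigma=\sigma_k$.
Tile the hyperplane of $S_i$ by the midsections of cubes of side $\sigma R_i$.
Keep the cubes whose centre lies in $S_i$ at distance at least $\sqrt\sigma$ from $\partial E\setminus S_i$.
For small $\sigma$, all kept cubes are disjoint, and they cover $\partial E$ up to a set of measure $O(\sqrt\sigma)$.
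In each of them, replace $E$ by a copy of $\sigma F_i$, with $e_d$ turned into $n_E$.
Each modification stays at distance at least $\sigma$ from the boundary of its cube.
In the $\sigma$-neighbourhood of a kept cube, the new set therefore coincides with the corresponding copy of $\sigma F_i$.
The cube thus carries the perimeter $m_i(\sigma R_i)^{d-1}$ and the visible measure $v_i(\sigma R_i)^{d-1}$.

To produce $\nu$, choose a finite union $D_j\subset B_{\sigma^2}(y_j)$ of disjoint closed balls with $\Per(D_j)=c_j$, and take the symmetric difference of the set with $\bigcup_jD_j$.
For small $\sigma$, no other boundary lies within distance $\sigma$ of $D_j$.
For $x,y\in\partial D_j$, we have $\psi((x-y)/\sigma)=\psi(0)+o(1)$ uniformly, and the normal of $D_j$ has integral zero.
The visibility on $\partial D_j$ is therefore $o(1)$.
This proves \eqref{eq:tiling}.

\smallskip\noindent\emph{Mixing the cells.}
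Let $\theta\ge1$ be constant on each $S_i$, and let $\nu$ be any finite non-negative measure.
For each $S_i$, choose an almost optimal family of cells for $f(\theta)$, with weights $\alpha_l$ and multiplicities $m_l$.
Cut $S_i$ into polyhedra of small diameter, divide each of them into polyhedral parts with area fractions $\alpha_l$, and use the $l$th cell on the $l$th part.
Add the unused mass $(\theta-\sum_l\alpha_lm_l)\Haus\llcorner S_i$ to $\nu$, and approximate the resulting measure by finitely many atoms off $\partial E$.
As the subdivision is refined, \eqref{eq:tiling} and lower semicontinuity give
\begin{equation}\label{eq:mixing}
\mathcal F''(E,\theta\mu_E+\nu)\le\int f(\theta)\dd\mu_E .
\end{equation}

\smallskip\noindent\emph{Approximation.}
By uniform approximation on $\partial E$, \eqref{eq:mixing} holds for bounded polyhedra and every bounded continuous $\theta\colon\R^d\to[1,\infty)$.
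A general $E$ is a limit of bounded polyhedra $E^j$ with $\mu_{E^j}\to\mu_E$ (Maggi, 2012, Theorem 13.8 and Remark 13.13).
Since $\theta$ and $f(\theta)$ are bounded and continuous, \eqref{eq:mixing} passes to $E$.
Finally, every $\theta\ge1$ in $L^1(\mu_E)$ is an $L^1(\mu_E)$-limit of such functions, and $f$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Lemmas~\ref{lem:f} and~\ref{lem:fold} give $f(1)=1$ and $f(\theta)\le C/\theta$.
A convex function with these two properties satisfies $f(\theta)<1$ for every $\theta>1$.
Let $\psi$ be of Sobolev type, and let $E_k$ be a recovery sequence for $(B_1,\theta\mu_{B_1})$ with a constant $\theta$.
Since $\psi_{\sigma_k}*\chi_{E_k}\to\chi_{B_1}$ in $L^1$, the lower semicontinuity of the total variation and Theorem~\ref{thm:inequality} give
\[
\Per(B_1)^2\le\liminf_k\|\psi_{\sigma_k}*D\chi_{E_k}\|_{L^1}^2\le C\theta f(\theta)\Per(B_1)^2 .\qedhere
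\]
\end{proof}

\section{Minimizing movements with the visible perimeter}\label{sec:step}

\subsection{One fully implicit step}

Since $f(\theta)\to0$ as $\theta\to\infty$, the visible perimeter alone leaves no surface tension in the limit.
We therefore keep a fraction $\eps\in(0,1)$ of the true perimeter.
Let $E^0$ be a bounded set of positive measure and $h>0$.
For sets of finite perimeter with $|E|=|E^0|$, we define
\[
\mathcal E_\sigma(E)\coloneqq(1-\eps)P_\sigma(E)+\eps\Per(E)+\frac1{2h}W_2^2(\chi_E,\chi_{E^0}).
\]
By Lemma~\ref{lem:average}(ii), $\mathcal E_\sigma$ converges pointwise to the functional in \eqref{eq:otto}, whatever the value of $\eps$.
Its almost minimizers are governed instead by the number
\begin{equation}\label{eq:tau}
\tau_\eps\coloneqq\min_{\theta\ge1}\big\{(1-\eps)f(\theta)+\eps\theta\big\}.
\end{equation}

\begin{corollary}[Effective time step]\label{cor:step}
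Let $\sigma_k\to0$ and $\mathcal E_{\sigma_k}(E_k)\le\inf\mathcal E_{\sigma_k}+o(1)$.
Then a subsequence of $(E_k)_k$ converges to a set $E$ that solves \eqref{eq:otto} with previous phase $E^0$ and time step $\tau_\eps h$, and $\tau_\eps\le C\sqrt\eps$.
If $\psi$ is of Sobolev type, then $\tau_\eps\ge c\sqrt\eps$ and, along this subsequence,
\[
\frac c{\sqrt\eps}\le\lim_k\frac{\Per(E_k)}{\Per(E)}\le\frac C{\sqrt\eps}.
\]
\end{corollary}

\begin{proof}
Write $D(E)\coloneqq W_2^2(\chi_E,\chi_{E^0})/(2h)$ and $\mathcal E\coloneqq\tau_\eps\Per+D$.
By Definition~\ref{def:f}, $\tau_\eps$ is the infimum of $(1-\eps)v+\eps m$ over single cells.
Let $G$ be a bounded polyhedron with $|G|=|E^0|$, and tile its boundary with one almost optimal cell as in the proof of \eqref{eq:tiling}.
This changes $G$ only within distance $O(\sigma_k)$ of $\partial G$.
We restore the volume by adding or removing a ball of radius $O(\sigma_k^{1/d})$ at a fixed distance from $\partial G$.
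The resulting sets are uniformly bounded and converge to $G$, so that $D$ converges along them.
Hence $\limsup_k\inf\mathcal E_{\sigma_k}\le\mathcal E(G)$.

Every set with finite $\mathcal E$ can be approximated by such polyhedra, with convergence of the perimeters and of the second moments, and hence of $\mathcal E$.
To do so, intersect the set with a large ball, approximate it by a polyhedron and dilate to restore the volume.
Thus $\limsup_k\mathcal E_{\sigma_k}(E_k)\le\inf\mathcal E$.

The sets $E_k$ therefore have bounded perimeters and second moments.
Along a subsequence, $E_k\to E$ and $\mu_{E_k}\to\theta\mu_E+\nu$ vaguely, with $\theta\geq1$ and $\nu\perp\mu_E$.
We apply Theorem~\ref{thm:sets}(i) to the first term of $\mathcal E_{\sigma_k}$, and lower semicontinuity to the other two:
\[
\inf\mathcal E\ge\limsup_k\mathcal E_{\sigma_k}(E_k)\ge(1-\eps)\int f(\theta)\dd\mu_E+\eps\int\theta\dd\mu_E+D(E)\ge\mathcal E(E).
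\]
All these inequalities are equalities.
So $E$ minimizes $\mathcal E$, which is $\tau_\eps$ times the functional in \eqref{eq:otto} with time step $\tau_\eps h$.
Moreover, $\Per(E_k)\to\int\theta\dd\mu_E$, and $\theta(x)$ is a minimizer in \eqref{eq:tau} for almost every $x$.

The choice $\theta=\eps^{-1/2}$ in \eqref{eq:tau} gives $\tau_\eps\le C\sqrt\eps$.
Every minimizer $\theta_*$ thus satisfies $\theta_*\le\tau_\eps/\eps\le C\eps^{-1/2}$.
If $\psi$ is of Sobolev type and $\eps\le1/2$, then $c/\theta_*\le\tau_\eps$, so that $\theta_*\ge c\eps^{-1/2}$.
For $\eps>1/2$, the same bound follows from $\theta_*\ge1$.
Finally, $\tau_\eps\ge\eps\theta_*\ge c\sqrt\eps$.
\end{proof}

\subsection{A visible perimeter without screening}

Screening occurs because $A_\sigma$ does not preserve the integral of the normals.
Its adjoint in $L^2(\mu_V)$ does preserve it, which suggests the functional
\[
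P^*_\sigma(V)\coloneqq\int\bigg|\int\frac{\psi_\sigma(x-y)}{(\psi_\sigma*\mu_V)(y)}\dd T_V(y)\bigg|\dd\mu_V(x).
\]
The inner integral is the usual interpolant of smoothed particle hydrodynamics (Monaghan, 1992).
On a point cloud, $P^*_\sigma$ requires the same kernel evaluations as $P_\sigma$.

\begin{proposition}[Variational consistency]\label{prop:adjoint}
For every kernel as in Assumption~\ref{ass:kernel}, $P^*_\sigma$ converges to $P$ as $\sigma\to0$, both pointwise and in the sense of $\Gamma$-convergence.
\end{proposition}

\begin{proof}
Let $\varphi\in C^1_c(\R^d;\R^d)$ with $|\varphi|\le1$.
On $\supp\mu_V$, we have $|A_\sigma\varphi-\varphi|\le\sigma\Lip(\varphi)$.
Fubini's theorem then gives
\[
P(V)\ge P^*_\sigma(V)\ge\int A_\sigma\varphi\cdot\mathrm dT_V\ge\int\varphi\cdot\mathrm dT_V-\sigma\Lip(\varphi)\mu_V(\R^d).
\]
If $V_k\to V$ and $\sigma_k\to0$, we apply this to $V_k$, pass to the limit and take the supremum over $\varphi$.
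This gives $\liminf_kP^*_{\sigma_k}(V_k)\ge P(V)$.
By the first inequality, the constant sequence is a recovery sequence.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:average}}\label{app}

Part (i) is the covering argument of Devroye \& Wagner (1980) and Karper et al.\ (2013, Lemma 5.2).
Choose $r_0>0$ with $\psi\ge\psi(0)/2$ on $\overline{B_{r_0}}$.
Partition $B_\sigma(y)$ into at most $N_0=N_0(r_0,d)$ Borel sets of diameter at most $r_0\sigma$.
On each such set $D$, we have $\psi_\sigma*\mu\ge\frac12\psi(0)\sigma^{-d}\mu(D)$.
Therefore
\[
\int\frac{\psi_\sigma(x-y)}{(\psi_\sigma*\mu)(x)}\dd\mu(x)\le\Lambda\coloneqq\frac{2N_0\|\psi\|_\infty}{\psi(0)}
\qquad\text{for every }y\in\R^d,
\]
and (i) follows from Fubini's theorem.

For bounded Lipschitz $u$, we have $|A_\sigma u-u|\le\sigma\Lip(u)$ on $\supp\mu_V$.
Such functions are dense in $L^1(\mu_V)$, so (i) gives $A_\sigma\bn\to\bn$ in $L^1(\mu_V)$.
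This proves (ii).

For (iii), let $V_k\to V$.
The mollified weights and currents converge locally uniformly.
Hence $q_\sigma[V_k]\to q_\sigma[V]$ locally uniformly on the open set $O\coloneqq\{\psi_\sigma*\mu_V>0\}$, on which $q_\sigma[V]$ is continuous.
Since all visibilities lie in $[0,1]$, every $\zeta\in C_c(O;[0,1])$ satisfies
\[
\limsup_k|P_\sigma(V_k)-P_\sigma(V)|\le2\int(1-\zeta)\dd\mu_V .
\]
The right-hand side can be made arbitrarily small, because $O$ has full $\mu_V$-measure.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ambrosio, L., De Philippis, G. \& Martinazzi, L. (2011) Gamma-convergence of nonlocal perimeter functionals. \emph{Manuscripta Math.}, \textbf{134}, 377--403.

Bevilacqua, M., Faouzi, T., Furrer, R. \& Porcu, E. (2019) Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. \emph{Ann. Statist.}, \textbf{47}, 828--856. arXiv:1607.06921.

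Buet, B., Leonardi, G. P. \& Masnou, S. (2017) A varifold approach to surface approximation. \emph{Arch. Ration. Mech. Anal.}, \textbf{226}, 639--694.

Combes, J. M. \& Thomas, L. (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, \textbf{34}, 251--270.

Devroye, L. P. \& Wagner, T. J. (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.}, \textbf{8}, 231--239.

Eto, T. \& Isobe, N. (2026) Oriented point-cloud varifolds for estimating the perimeter and computing its Wasserstein gradient flow. arXiv:2610.05064.

Fonseca, I., Morini, M. \& Slastikov, V. (2007) Surfactants in foam stability: a phase-field model. \emph{Arch. Ration. Mech. Anal.}, \textbf{183}, 411--456.

Fonseca, I. \& M\"uller, S. (1992) Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.}, \textbf{23}, 1081--1098.

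Garc\'ia Trillos, N. \& Slep\v cev, D. (2016) Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.}, \textbf{220}, 193--241.

Hangelbroek, T., Narcowich, F. J. \& Ward, J. D. (2010) Kernel approximation on manifolds I: bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, \textbf{42}, 1732--1760.

Karper, T. K., Mellet, A. \& Trivisa, K. (2013) Existence of weak solutions to kinetic flocking models. \emph{SIAM J. Math. Anal.}, \textbf{45}, 215--243.

Maggi, F. (2012) \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge: Cambridge University Press.

Monaghan, J. J. (1992) Smoothed particle hydrodynamics. \emph{Annu. Rev. Astron. Astrophys.}, \textbf{30}, 543--574.

Motsch, S. \& Tadmor, E. (2011) A new model for self-organized dynamics and its flocking behavior. \emph{J. Stat. Phys.}, \textbf{144}, 923--947.

Otto, F. (1998) Dynamics of labyrinthine pattern formation in magnetic fluids: a mean-field theory. \emph{Arch. Ration. Mech. Anal.}, \textbf{141}, 63--103.

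R\"oger, M. (2005) Existence of weak solutions for the Mullins--Sekerka flow. \emph{SIAM J. Math. Anal.}, \textbf{37}, 291--301.

Shvydkoy, R. (2024) Environmental averaging. arXiv:2211.00117.

Wendland, H. (2005) \emph{Scattered Data Approximation}. Cambridge: Cambridge University Press.

\endgroup
\end{document}
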